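# A SHORT PROOF OF WIENS'S THEOREMS ON MINIMUM FISHER INFORMATION IN KOLMOGOROV NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

> Wiens (1986) gave conditions under which a distribution uniquely minimizes Fisher information for location in a Kolmogorov neighbourhood of a smooth, symmetric $G$, and deduced the minimizers for small and for large radius $\varepsilon$. We give short, self-contained proofs. The general theorem, with its monotonicity condition understood as in the original proof, follows by completing a square and comparing masses of intervals. Huber's "small $\varepsilon$" solution comes from the crossing of two monotone functions, when the score $\xi$ of $G$ has $\xi(0^+)\ge0$ and $2\xi'-\xi^2$ is continuously differentiable and strictly decreasing on $(0,\infty)$. The Sacks–Ylvisaker solution is obtained for $\varepsilon$ near $\frac12$ under the single condition $\liminf_{x\to\infty}x\xi(x)>0$, which replaces three earlier ones. An example shows that this condition cannot simply be dropped.

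*Key words and phrases.* Robust estimation, minimum Fisher information, Kolmogorov neighbourhood, stochastic ordering.

## 1. Introduction and summary

In Huber's (1964) theory, the minimax variance $M$-estimator of location over a convex class of distributions uses the score function of the least informative member of that class. We consider the class
$$K_\varepsilon=\{F\mid \sup_x|F(x)-G(x)|\le\varepsilon\}.$$
For normal $G$, the least informative $F_0$ was found by Huber (1964) for small $\varepsilon$ and by Sacks and Ylvisaker (1972) for the remaining $\varepsilon$. Wiens (1986) proved a sufficient condition for general $G$ and used it to extend both solutions. Collins and Wiens (1989) went on to Lévy neighbourhoods.

Our setting is that of Wiens. The distribution $G$ is symmetric, has no mass at $\pm\infty$, and has an absolutely continuous density $g$. Away from zero, $g$ is positive and $\xi=-g'/g$ is differentiable. Members of $K_\varepsilon$ may place mass at $\pm\infty$. If $F$ has an absolutely continuous density $f$ on the real line, put $\psi_F=-f'/f$ (zero where $f=0$) and $I(F)=\int\psi_F^2f\,dx$. Otherwise put $I(F)=\infty$. Write $K_\varepsilon'$ for the members with $I(F)<\infty$, and set
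$$J(\psi)=2\psi'-\psi^2 .$$

We prove Wiens's three theorems and his corollary, under the same numbers. His proof of Theorem 1 starts from Huber's variational criterion and uniqueness theorem. It then symmetrizes, sums by parts over possibly infinitely many intervals, and passes to a limit at their accumulation point. Section 2 replaces all of this by one observation: no member of $K_\varepsilon$ gives less mass than $F_0$ to a set $\{J(\psi_0)>t\}$.

For Theorems 2 and 3, the published proofs refer to a research report [Wiens (1985)] for the existence of the constants and for key inequalities. Section 3 proves these in full. In Theorem 3 we use the fact that, for $\varepsilon$ near $\frac12$, the Kolmogorov constraint holds trivially outside an interval on which $\psi_0<\xi$. This removes all conditions on the shape of $\xi$ except a lower bound in the tail.

The forms of the solutions, and the role of $J$, are due to the authors named above. Identity (2.2) and the linear equation for $\sqrt{f_0}$ are classical; compare Huber (1981), Chapter 4. Our comparison of masses extends to all level sets the idea of Sacks and Ylvisaker, who constrain the mass of one central interval. It also resembles the stochastic ordering in Huber (1965). Lemma 1(b) is a Sturm comparison. We have not seen Wiens (1985), and parts of Section 3 may overlap with it.

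## 2. Sufficient conditions for minimum information

Given $\varepsilon>0$ and a continuous $F_0\in K_\varepsilon$, define the disjoint closed sets
$$B_L=\{x\mid F_0(x)=G(x)-\varepsilon\},\qquad B_U=\{x\mid F_0(x)=G(x)+\varepsilon\}.$$

**THEOREM 1.** *Let $\varepsilon>0$, and suppose the following.*

1. *$F_0\in K_\varepsilon$, and $F_0$ has no mass at $\pm\infty$.*
2. *$F_0$ has a density $f_0$ with $f_0'=-\psi_0f_0$, where $f_0$ and $\psi_0$ are locally absolutely continuous.*
3. *$J(\psi_0)$ agrees almost everywhere with a real function $J_0$ which is constant for large $|x|$, nonincreasing on every interval that misses $B_U$, and nondecreasing on every interval that misses $B_L$.*

*Then $0<I(F_0)<\infty$, and*
$$I(F)\ge I(F_0)+\int(\psi_F-\psi_0)^2f\,dx\qquad\text{for all }F\in K_\varepsilon'. \tag{2.1}$$
*Moreover, $F_0$ is the only minimizer of $I$ in $K_\varepsilon$.*

**PROOF.** By 2, $f_0>0$, and $w=\sqrt{f_0}$ satisfies $4w''=-J_0w$. For large $|x|$ this equation has constant coefficients, so square integrability forces $w$ to decay exponentially. Thus $J_0=-\lambda^2$ and $|\psi_0|=\lambda$ there, for some $\lambda>0$. Every point lies outside $B_L$ or outside $B_U$, so $J_0$ is monotone near every point. Hence $J_0$, $\psi_0$ and $\psi_0'$ are bounded, and $0<I(F_0)<\infty$.

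Let $F\in K_\varepsilon'$. Since $\int|f'|\le I(F)^{1/2}$, we have $f(\pm\infty)=0$, and so $\int\psi_F\psi_0f=\int\psi_0'f$. Expanding the square gives
$$I(F)=\int J_0f\,dx+\int(\psi_F-\psi_0)^2f\,dx. \tag{2.2}$$
In particular, $I(F_0)=\int J_0\,dF_0$.

Put $J_0(\pm\infty)=-\lambda^2$, fix $t$, and let $S=\{J_0>t\}\subset[-\infty,\infty]$. By local monotonicity and compactness, $S$ consists of finitely many nondegenerate intervals. Let $u<v$ be the ends of one of these components. If $u$ is finite, then $J_0$ is not nonincreasing in any neighbourhood of $u$, so $u\in B_U$. Likewise a finite $v$ lies in $B_L$. Therefore
$$F(v)-F(u)\ge (G(v)-\varepsilon)-(G(u)+\varepsilon)=F_0(v)-F_0(u).$$
An infinite end belongs to $S$, and its term is then replaced throughout by $0$ (for $u$) or $1$ (for $v$). Summing over components, $F\{J_0>t\}\ge F_0\{J_0>t\}$. Integrating over $t$, and using $J_0(\pm\infty)<0$,
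$$\int J_0f\,dx\ \ge\ \int_{[-\infty,\infty]}J_0\,dF\ \ge\ \int J_0\,dF_0=I(F_0).$$
With (2.2), this is (2.1).

If $I(F)=I(F_0)$, then (2.1) gives $f'=-\psi_0f$ almost everywhere, so $f=cf_0$. Then $I(F)=cI(F_0)$, whence $c=1$ and $F=F_0$. □

When $F_0$ is symmetric and $J_0$ is even, it suffices to check 3 on $[0,\infty)$, because reflection exchanges $B_L$ and $B_U$.

Theorem 1 contains Wiens's. He assumes 1, 2 and symmetry, and takes $J_0$ left continuous on $(0,\infty)$, locally constant off $B_L\cup B_U$, and eventually constant. His condition 3(iii), written $J_0(x)\ge J_0(x+0)$ on $B_L$, is used to mean that $J_0(x)\ge J_0(x+h)$ for small $h>0$, with the reverse inequality on $B_U$. (His proof needs this for the sign of the integrals in his (2.2); see also Remark 1 below.) Now suppose $[x,z]\subset(0,\infty)$ misses $B_U$. By left continuity there is a largest $y\in[x,z]$ with $J_0(y)\le J_0(x)$, and the local condition forces $y=z$. The argument for $B_L$ is the same, so 3 holds.

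## 3. The small and large $\varepsilon$ solutions

Let $0<\varepsilon<\frac12$. The end values are limiting cases: $K_0=\{G\}$, and $K_{1/2}$ contains the distribution with mass $\frac12$ at each of $\pm\infty$, for which $I=0$. In this section $B_L$ and $B_U$ denote the parts of those sets in $(0,\infty)$.

Both solutions belong to one family. For $0<a\le b$, $0<\lambda_1<\pi/a$ and $\lambda>0$, let $f_0$ be even, with
$$f_0(x)=\left\{\frac{g(a)\cos^2(\lambda_1x/2)}{\cos^2(\lambda_1a/2)},\ \ g(x),\ \ g(b)\exp(-\lambda(x-b))\right\} \tag{3.1}$$
on $[0,a]$, $(a,b]$ and $(b,\infty)$ respectively, and let $F_0(x)=\frac12+\int_0^xf_0$. On these intervals,
$$\psi_0=\{\lambda_1\tan(\lambda_1x/2),\ \xi,\ \lambda\},\qquad J_0=\{\lambda_1^2,\ J(\xi),\ -\lambda^2\}.$$
We require

(i) $F_0(a)=G(a)-\varepsilon$;  (ii) $F_0(\infty)=1$;  (iii) $\psi_0$ is continuous.

By (i), $[a,b]\subset B_L$. So Theorem 1 applies once $F_0\in K_\varepsilon$ and $J_0$ is nonincreasing on $[0,\infty)$. In that case $I(F_0)=\int J_0\,dF_0$ reads
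$$I(F_0)=2\left\{\lambda_1^2\left[G(a)-\varepsilon-\tfrac12\right]+\int_a^bJ(\xi)\,dG-\lambda^2\left[1-G(b)+\varepsilon\right]\right\}. \tag{3.2}$$

To check that $F_0\in K_\varepsilon$, note that $(f_0/g)'=(\xi-\psi_0)f_0/g$ and that $f_0=g$ on $[a,b]$. This gives a comparison principle:

**(C)** If $\psi_0<\xi$ on $(u,a)$ and on $(b,v)$, where $0\le u<a\le b<v\le\infty$, then $F_0-G$ decreases strictly to $-\varepsilon$ on $(u,a]$ and increases strictly from $-\varepsilon$ on $[b,v)$.

To find the constants, define for $x>0$ and $0\le\mu<\pi/x$
$$D(x,\mu)=G(x)-\tfrac12-\frac{g(x)}{\cos^2(\mu x/2)}\int_0^x\cos^2\frac{\mu s}{2}\,ds,\qquad E(x,\lambda)=\frac{g(x)}{\lambda}-1+G(x).$$
Conditions (i) and (ii) together say that
$$D(a,\lambda_1)=\varepsilon=E(b,\lambda). \tag{3.3}$$
Evaluating the integral,
$$D(x,\mu)=G(x)-\tfrac12-xg(x)M(\mu x/2),\qquad M(\theta)=\tfrac12\left(\sec^2\theta+\frac{\tan\theta}{\theta}\right).$$
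Here $M(0)=1$, $M'>0$ on $(0,\pi/2)$, and $M(\theta)\to\infty$ as $\theta\uparrow\pi/2$.

For small $\varepsilon$ we make Wiens's assumption:

**(A)** $\xi(0^+)\ge0$, and $J(\xi)$ is continuously differentiable and strictly decreasing on $(0,\infty)$.

Following his convention, $J(\xi)(0)$ means $+\infty$ if $\xi(0^+)>0$, and $J(\xi)(0^+)$ otherwise.

**LEMMA 1.** *Assume* (A).

(a) *$\xi'>0$, and hence $\xi>0$, on $(0,\infty)$.*

(b) *If $0<\mu<\pi/x$ and $\mu\tan(\mu x/2)\le\xi(x)$, then $\mu\tan(\mu s/2)<\xi(s)$ for $0<s<x$. If equality holds at $x$, then also $J(\xi)(x)<\mu^2$.*

**PROOF.** (a) Since $(g\xi')'=\frac12g\,J(\xi)'$, the function $g\xi'$ is strictly decreasing. If $\xi'\le0$ at some point, then eventually $\xi'\le-c/g\le-c(2-g)$ with $c>0$. So $\xi\to-\infty$ and $g$ is eventually increasing, which is impossible.

(b) Let $W(s)=\sqrt{g(s)}\,[\xi(s)\cos(\mu s/2)-\mu\sin(\mu s/2)]$. Then
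$$W'(s)=\tfrac12\sqrt{g(s)}\,\cos(\mu s/2)\,[J(\xi)(s)-\mu^2].$$
So $W'$ has at most one zero in $(0,x)$, and can change sign only from $+$ to $-$. As $W(0^+)\ge0$ and $W(x)\ge0$, we get $W>0$ on $(0,x)$. If $W(x)=0$, then $W'<0$ somewhere in $(0,x)$, and so $J(\xi)(x)<\mu^2$. □

**THEOREM 2.** *Assume* (A). *There is $\varepsilon_0\in(0,\frac12)$ such that, for $0<\varepsilon\le\varepsilon_0$, conditions* (i), (ii) *and*
$$\lambda_1\tan(\lambda_1a/2)=\xi(a),\qquad\lambda=\xi(b)$$
*determine unique constants $a\le b$, $\lambda_1$, $\lambda$, with $a=b$ exactly when $\varepsilon=\varepsilon_0$. The distribution* (3.1) *is then the unique minimizer of $I$ in $K_\varepsilon$. It has $B_L=[a,b]$, $B_U=\emptyset$ and information* (3.2). *As $\varepsilon\downarrow0$,*
$$(a,b,\lambda_1^2,-\lambda^2)\to(0,\infty,J(\xi)(0),J(\xi)(\infty)).$$

**PROOF.** Let $\mu(x)\in(0,\pi/x)$ solve $\mu\tan(\mu x/2)=\xi(x)$. Implicit differentiation shows that $\mu'$ has the sign of $J(\xi)-\mu^2$, which is negative by Lemma 1(b). Put
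$$D_*(x)=D(x,\mu(x)),\qquad E_*(x)=E(x,\xi(x)).$$
The partial derivative $D_x=xg(x)M(\mu x/2)\,[\xi(x)-\mu\tan(\mu x/2)]$ vanishes at $\mu=\mu(x)$. Hence
$$D_*'=D_\mu\,\mu'>0,\qquad E_*'=-g\xi'/\xi^2<0.$$
As $x\downarrow0$ we have $x\xi(x)\to0$, so $x\mu(x)\to0$ and $D_*(0^+)=0$. Also $E_*(\infty)=0$, since $g$ decreases to zero and $\xi$ increases.

Thus $D_*$ rises from zero, $E_*$ falls to zero, and they cross exactly once. Let $\varepsilon_0\in(0,\frac12)$ be their common value there. For $\varepsilon\le\varepsilon_0$, (3.3) has the unique solution $a=D_*^{-1}(\varepsilon)$, $b=E_*^{-1}(\varepsilon)$. It has $a\le b$, with equality only at $\varepsilon_0$.

By Lemma 1, $\psi_0<\xi$ on $(0,a)$ and on $(b,\infty)$. By (C), $F_0-G$ falls from $0$ to $-\varepsilon$, stays there on $[a,b]$, and returns to $0$. So $F_0\in K_\varepsilon$, with the stated $B_L$ and $B_U$. Lemma 1 also gives
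$$\lambda_1^2>J(\xi)(a)\ge J(\xi)(b)=2\xi'(b)-\lambda^2>-\lambda^2,$$
so $J_0$ is nonincreasing, and Theorem 1 applies.

As $\varepsilon\downarrow0$, clearly $a\to0$ and $b\to\infty$. Since $\lambda_1a\to0$, we have $\lambda_1^2\sim2\xi(a)/a$. This tends to $J(\xi)(0)$, trivially if $\xi(0^+)>0$ and by the mean value theorem otherwise. Finally, $\xi'/\xi^2=-(1/\xi)'$ is positive and integrable at infinity, so $J(\xi)/\xi^2\to-1$ along some sequence tending to infinity. By monotonicity, $J(\xi)(\infty)=-\xi(\infty)^2=\lim(-\lambda^2)$. □

For large $\varepsilon$, Wiens assumes on $(0,\infty)$ that $\xi>0$ and $(x\xi)'>0$, that $\xi(x)/x$ is nonincreasing, and that $\xi$ has no local minimum beyond the root of $x\xi(x)=1$. The first of these three assumptions already implies the hypothesis below.

**THEOREM 3.** *Suppose that $\liminf_{x\to\infty}x\xi(x)>0$. There is $\varepsilon_1<\frac12$ such that, for $\varepsilon_1<\varepsilon<\frac12$, the unique minimizer of $I$ in $K_\varepsilon$ is* (3.1) *with $a=b$, where the constants satisfy* (i), (ii) *and*
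$$\lambda=\lambda_1\tan(\lambda_1b/2)<\xi(b).$$
*It has $B_L=\{b\}$, $B_U=\emptyset$ and*
$$I(F_0)=2(\lambda_1^2+\lambda^2)\left(G(b)-\tfrac12-\varepsilon\right)-\lambda^2 .$$
*As $\varepsilon\uparrow\frac12$, $(b,\lambda_1,\lambda)\to(\infty,0,0)$.*

**PROOF.** Choose $\delta,x_0>0$ with $x\xi(x)>\delta$ for $x\ge x_0$. Then $g$ is eventually decreasing, so for large $x$ we have $xg(x)\le2[G(x)-G(x/2)]\to0$.

We first solve (i)–(iii) with $a=b$, for any $\varepsilon\in(0,\frac12)$. The function $D(x,0)$ runs from $0$ to $\frac12$. Let $x_\varepsilon$ be the last point at which it equals $\varepsilon$. For $x\ge x_\varepsilon$, the equation $D(x,m)=\varepsilon$ has a unique root $m(x)\in[0,\pi/x)$, continuous in $x$. Put
$$\ell(x)=m(x)\tan\frac{xm(x)}2,\qquad r(x)=\frac{g(x)}{1-G(x)+\varepsilon},$$
so that $E(x,r(x))=\varepsilon$. At the start, $\ell(x_\varepsilon)=0<r(x_\varepsilon)$. As $x\to\infty$, the fact that $xg(x)\to0$ forces $xm(x)\to\pi$, so $x\ell(x)\to\infty$ while $xr(x)\to0$. Let $b$ be the first point at which $\ell=r$, and take $\lambda_1=m(b)$, $\lambda=r(b)$. Then (i)–(iii) hold.

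Now let $\varepsilon\uparrow\frac12$. By (i), $G(b)>\frac12+\varepsilon$, so $b\to\infty$. Hence $b\lambda\le bg(b)/\varepsilon\to0$, and also $\lambda_1<\pi/b\to0$. So for all $\varepsilon$ close enough to $\frac12$,
$$b\lambda<\delta/2,\qquad \varepsilon>\max\left\{\tfrac14,\ G(x_0)-\tfrac12,\ \tfrac12e^{-\delta/2}\right\}.$$
In particular $x_0<b<\delta/\lambda$. We check the lower constraint in three ranges.

- On $[0,x_0]$, $G-F_0\le G(x_0)-\frac12<\varepsilon$.
- On $[x_0,\delta/\lambda]$, $\psi_0\le\lambda\le\delta/x<\xi$. So $\lambda<\xi(b)$, and (C) gives $G-F_0\le\varepsilon$, with equality only at $b$.
- On $[\delta/\lambda,\infty)$, $G-F_0<1-F_0(\delta/\lambda)=(1-F_0(b))e^{b\lambda-\delta}<\frac12e^{-\delta/2}<\varepsilon$.

For the upper constraint, $F_0-G$ is at most $F_0(b)-\frac12$ on $[0,b]$ and at most $1-G(b)$ on $[b,\infty)$. Both bounds are less than $\frac12-\varepsilon<\varepsilon$.

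Thus $F_0\in K_\varepsilon$, $B_L=\{b\}$ and $B_U=\emptyset$. Since $J_0$ steps down from $\lambda_1^2$ to $-\lambda^2$ at $b$, Theorem 1 applies. The formula for $I(F_0)$ is (3.2) with $a=b$. □

**COROLLARY 1.** *Under* (A), *Theorem* 3 *holds with $\varepsilon_1=\varepsilon_0$.*

**PROOF.** By Lemma 1(a), the hypothesis of Theorem 3 holds. Let $\varepsilon_0<\varepsilon<\frac12$, and take $b,\lambda_1,\lambda$ as constructed above. Suppose $\ell(b)\ge\xi(b)$. Since $\ell(x_\varepsilon)=0$, there is $x\in(x_\varepsilon,b]$ with $\xi(x)=\ell(x)\le r(x)$. Then $D_*(x)=\varepsilon\le E_*(x)$, which contradicts $\min(D_*,E_*)\le\varepsilon_0$. So $\lambda<\xi(b)$, and Lemma 1 gives $\psi_0<\xi$ on $(0,\infty)$. Now apply (C) and Theorem 1. □

**REMARKS.** 1. Condition 3 of Theorem 1 cannot be weakened to a condition on the jumps of $J_0$ alone. Take $\xi(x)=x+\frac18\sin4x$. Then $\xi'>0$, and $J(\xi)'$ is negative on $(0,\pi/4)$ but positive at $3\pi/8$. For small $\varepsilon$, the construction in Theorem 2 still gives $F_0\in K_\varepsilon$, with $a<\pi/4$, $b>3\pi/8$, and downward jumps of $J_0$ at $a$ and $b$. Let $h\ge0$ be a smooth bump supported near $3\pi/8$. For small $t>0$ we have $F_0+th\in K_\varepsilon$, and (2.2) gives
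$$I(F_0+th)=I(F_0)-t\int J(\xi)'h\,dx+O(t^2)<I(F_0).$$

2. Wiens conjectured that, for every $G$, the minimizer has the form (3.1) with $a=b$ once $\varepsilon$ is near $\frac12$. This fails for $g(x)\propto\exp(-|x|+2\cos x)$, where $\xi(x)=1+2\sin x$ on $(0,\infty)$.

Suppose that form, with (i)–(iii), were valid on some interval $(\varepsilon_1,\frac12)$. Since $F_0-G$ has a minimum at $b=b(\varepsilon)$, we would have $\xi(b)\ge\lambda>0$. Also $b(\varepsilon)$ would be continuous. To see this, let $\varepsilon_n\to\varepsilon\in(\varepsilon_1,\frac12)$. The $b(\varepsilon_n)$ stay away from zero because $G(b)>\frac12+\varepsilon_n$. They are bounded, because $b\to\infty$ would give in turn $b\lambda\to0$, $b\lambda_1\to0$ and $\varepsilon_n=D(b,\lambda_1)\to\frac12$. Any limit point yields a member of $K_\varepsilon$ of the same form, and so equals $b(\varepsilon)$ by the uniqueness in Theorem 1.

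But $b(\varepsilon)\to\infty$ as $\varepsilon\uparrow\frac12$. By continuity it would pass through points where $\xi<0$, a contradiction.
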